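# Contractivity of Maximum Likelihood Estimation in Arbitrary Density Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum smoothed likelihood replaces a preliminary density estimator by a member of the model. For monotone densities this step is known to be a contraction. We show that maximum likelihood has this property whenever any method has it, in the following sense. Take any $L^1$-closed model, and any Csiszár divergence satisfying two growth conditions, which hold for the $L^1$, Hellinger, Kullback–Leibler and Pearson distances. If some mass-preserving mapping into the cone generated by the model never increases the divergence to the members of that cone, then neither does the maximum likelihood projection, wherever it exists. If some mass-preserving retraction onto the cone is a contraction, then so is maximum likelihood. For the power divergences and for $L^1$ we identify the models in question. In particular, maximum likelihood is a Hellinger and Kullback–Leibler contraction for concave and for log-convex densities on a bounded convex domain of any dimension.

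*Key words and phrases.* Maximum smoothed likelihood, shape constraints, contractions, Csiszár divergences, power means.

## 1. Introduction

This paper is concerned with the effect of imposing a model on a density estimator. Let $\mathscr F$ be a set of probability density functions (pdfs) with respect to a $\sigma$-finite measure $\mu$, and let
$$\mathscr C=\{cf: c\ge0,\ f\in\mathscr F\}$$
be the cone it generates. Given a preliminary estimator $\varphi$, such as a kernel estimator, the maximum smoothed likelihood problem is
$$\text{minimize}\quad\int(f-\varphi\log f)\,d\mu\qquad\text{subject to}\quad f\in\mathscr C.\tag{1.1}$$
We call a solution a *maximum likelihood projection* of $\varphi$, and denote it by $\Pi\varphi$.

For decreasing densities on the half line, $\Pi\varphi$ is the slope of a least concave majorant. Eggermont and LaRiccia (2000) proved that in this case
$$\mathbb J(\Pi\varphi,\Pi\psi)\le\mathbb J(\varphi,\psi)\tag{1.2}$$
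for all nonnegative integrable $\varphi$ and $\psi$, and consequently
$$\mathbb J(\Pi\varphi,g)\le\mathbb J(\varphi,g)\qquad\text{for all }g\in\mathscr C.\tag{1.3}$$
Among the possible choices of $\mathbb J$ are the $L^1$ distance and the Hellinger, Kullback–Leibler and Pearson distances
$$H(\varphi,\psi)=\int(\sqrt\varphi-\sqrt\psi)^2,\qquad D(\varphi,\psi)=\int\Big(\varphi\log\frac\varphi\psi-\varphi+\psi\Big),\qquad P(\varphi,\psi)=\int\frac{(\varphi-\psi)^2}{\psi}.$$
When $g$ is the true density, (1.3) says that the constraint does no harm, whatever the sample. Inequality (1.2) carries this over to misspecified models, with the projection of the true density as the target. Their proof uses the pooling of adjacent violators, and so it is tied to monotonicity.

Which other models allow such inequalities, and how should one project onto them? Since (1.1) minimizes only the Kullback–Leibler distance, one might expect each distance to need a projection of its own.

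Our main result, Theorem 3.1, shows that it does not. Let $\mathscr F$ be closed in $L^1$, and let $\mathbb J$ be a Csiszár divergence satisfying the growth conditions (3.3) and (3.4) below. *If any mass-preserving mapping into $\mathscr C$ satisfies (1.3), then every maximum likelihood projection does. If any mass-preserving retraction onto $\mathscr C$ satisfies (1.2), then maximum likelihood does.* The model need not be convex, and no regularity is required of the competing mapping.

The proof also identifies the models. The conditions for (1.2) are as follows.

- For the Hellinger distance, the square roots of the members of $\mathscr C$ form a convex set.
- For the Kullback–Leibler distance, $\mathscr C$ is closed under weighted arithmetic and geometric means.
- For the $L^1$ distance, $\mathscr C$ is closed under pointwise maxima and minima.

When the condition holds, maximum likelihood is a contraction. When it fails, no mass-preserving retraction is one.

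Thus contractivity reaches beyond order restrictions. It holds in the Hellinger and Kullback–Leibler distances for concave and for log-convex densities on a bounded convex domain in $\mathbb R^d$. The log-concave projection on $\mathbb R^d$ satisfies (1.3) for Pearson's distance, while no method of enforcing log-concavity satisfies it for the Hellinger distance. Table 1 gives the exact range of power divergences for several standard shape constraints.

The proof has two steps. A mapping satisfying (1.3) cannot move a $\mathbb J$-barycenter of two members of $\mathscr C$, so these barycenters belong to $\mathscr C$. Iterating them produces a flow inside $\mathscr C$, along which the log-likelihood increases at a rate of at least $\mathbb J(\,\cdot\,,g)-\mathbb J(\varphi,g)$. At a maximum of the likelihood this rate cannot be positive.

Section 2 discusses earlier work, and Section 3 states the theorems. Smooth divergences are treated in Section 4 and general ones in Section 5. Section 6 classifies the convex models on a finite set for which (1.3) holds in $L^1$ when only pdfs are compared.

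## 2. Comparisons with other projections

(a) Error reduction under order restrictions is classical; see Brunk (1965), Robertson, Wright and Dykstra (1988) and, for discrete distributions, Jankowski and Wellner (2009). Yang and Barber (2019) fix the isotonic cone and characterize the norms in which its projection contracts. Chen et al. (2021) construct distance-reducing operators for particular constraints. In the present paper the model is arbitrary. On the other hand, we do not treat the $L^p$ norms with $p>1$, which are not Csiszár divergences.

(b) Minimizing a power divergence over a set that is closed under the matching power means gives a Pythagorean inequality; see Amari (1985) and van Erven and Harremoës (2014). This uses a different projection for each divergence, and leads to inequalities of the type (1.3). Two cases of the positive half of Theorem 3.2(a) concern maximum likelihood itself and are known. For $\alpha=1$ see Csiszár and Matúš (2003), and Dümbgen, Samworth and Schuhmacher (2011) for log-concave densities. The case $\alpha=0$ follows from the first-order condition for convex models; see Csiszár and Tusnády (1984) and Larsson, Ramdas and Ruf (2025).

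(c) Convexity in $\sqrt f$ underlies the comparison inequalities of Eggermont and LaRiccia (1999) for Good's penalized estimator. The sufficiency of our Hellinger condition is close to their argument.

(d) Barber and Samworth (2021) show that the log-concave projection is locally Hölder continuous from the Wasserstein to the Hellinger metric, with sharp exponent $1/4$. For $s$-concave densities with $s<0$, Koenker and Mizera (2010) replace the likelihood by a Rényi criterion, which gives a convex problem. Our inequalities apply to every global maximizer of the likelihood itself.

(e) Several of our tools have counterparts in functional analysis. The link between $L^1$ contractions and order goes back to Douglas (1965) and Crandall and Tartar (1980). Points that cannot be moved closer to every member of a set were studied by Beauzamy and Maurey (1977). In Hilbert space, invariance of a convex set under a gradient flow is tied to the decrease of the functional under projection; see Brezis (1973). The differential inequality in Lemma 4.2 is that of entropic mirror descent; see Nemirovsky and Yudin (1983).

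## 3. Assumptions and theorems

*Models and divergences.* Throughout, $\mathscr F$ is nonempty and closed in $L^1(\mu)$, so that $\mathscr C$ is closed as well. We write $L^1_+$ for the nonnegative integrable functions.

To avoid infinite objectives in (1.1), we say that $f\in\mathscr C$ is a maximum likelihood projection of $\varphi\in L^1_+$ if $f>0$ a.e. on $\{\varphi>0\}$ and
$$\int\{\varphi\log(h/f)-h+f\}\le0\qquad\text{for all }h\in\mathscr C,\tag{3.1}$$
with the positive part of the integrand being integrable. A logarithm multiplied by zero is read as zero. Every minimizer of $D(\varphi,\cdot)$ over $\mathscr C$ with a finite minimum satisfies (3.1). Taking $h=cf$ shows that $\int f=\int\varphi$.

Let $\gamma:(0,\infty)\to[0,\infty)$ be convex and not identically zero, with $\gamma(1)=0$. Its divergence is
$$\mathbb J(\varphi,\psi)=\int J(\varphi,\psi)\,d\mu,\qquad J(x,y)=y\,\gamma(x/y).\tag{3.2}$$
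On the boundary, $J(0,y)=y\gamma(0)$, $J(x,0)=x\gamma'(\infty)$ and $J(0,0)=0$, where $\gamma(0)=\gamma(0+)$ and $\gamma'(\infty)=\lim_{z\to\infty}\gamma(z)/z$. We always assume that
$$\gamma(0)<\infty\quad\text{or}\quad\gamma'(\infty)<\infty,\tag{3.3}$$
and that, for some constant $C$,
$$\gamma(2z)+\gamma(z/2)\le C\{1+z+\gamma(z)\},\qquad z>0.\tag{3.4}$$
The *reverse* divergence $(\varphi,\psi)\mapsto\mathbb J(\psi,\varphi)$ is generated by $z\gamma(1/z)$ and satisfies the same assumptions. We call $\mathbb J$ *smooth* if $\gamma$ is twice continuously differentiable with $\gamma''>0$.

A *rule* is any mapping $T:L^1_+\to\mathscr C$ with $\int T\varphi=\int\varphi$. It is *safe* for $\mathbb J$ if
$$\mathbb J(T\varphi,g)\le\mathbb J(\varphi,g)\qquad\text{for all }\varphi\in L^1_+,\ g\in\mathscr C.$$

**THEOREM 3.1 (Universality Theorem).** *Let $\mathscr F$ be closed in $L^1$, and let $\mathbb J$ satisfy (3.3) and (3.4).*

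(a) *If some rule is safe for $\mathbb J$, then all maximum likelihood projections satisfy (1.3).*

(b) *If some rule is safe for $\mathbb J$ and some rule is safe for its reverse, then all maximum likelihood projections satisfy (1.2). Moreover, every $\varphi$ with $\inf_{h\in\mathscr C}D(\varphi,h)<\infty$ has exactly one such projection.*

A rule that fixes $\mathscr C$ pointwise and satisfies (1.2) is safe for both $\mathbb J$ and its reverse, so part (b) applies whenever such a rule exists.

Condition (3.3) cannot be dropped. On three points, let $\mathscr F$ consist of $g=(\frac12,\frac12,0)$ and a strictly positive pdf $f$ close to $\varphi=(\frac23,\frac13,0)$. Let $\mathbb J$ be the sum of $D$ and its reverse, which is infinite unless the two supports agree. Map a function to the multiple of $g$ with the same mass if it vanishes at the third point, and to the corresponding multiple of $f$ otherwise. This rule is safe by Jensen's inequality. However, $\Pi\varphi=f$ and $\mathbb J(f,g)=\infty>\mathbb J(\varphi,g)$.

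*Power divergences.* For $\alpha\in\mathbb R$, let $D_\alpha$ be generated by
$$\gamma(z)=\frac{z^\alpha-1-\alpha(z-1)}{\alpha(\alpha-1)},$$
with limits taken at $\alpha=0$ and $\alpha=1$. Then $D_{1/2}=2H$, $D_1=D$ and $D_2=P/2$, and the reverse of $D_\alpha$ is $D_{1-\alpha}$. We call $\mathscr C$ *$r$-convex* if
$$\{\theta f^r+(1-\theta)g^r\}^{1/r}\in\mathscr C\qquad\text{for all }f,g\in\mathscr C,\ 0<\theta<1.$$
For $r=0$ the mean is $f^\theta g^{1-\theta}$. For $r\le0$ it vanishes where $fg=0$.

**THEOREM 3.2.** (a) *If $\mathscr C$ is $(1-\alpha)$-convex, then all maximum likelihood projections satisfy (1.3) for $D_\alpha$. If it is not, then there is a pdf $\varphi$ such that each $h\in\mathscr F$ has $D_\alpha(h,g)>D_\alpha(\varphi,g)$ for some $g\in\mathscr F$.*

(b) *If $\mathscr C$ is both $\alpha$-convex and $(1-\alpha)$-convex, then the conclusions of Theorem 3.1(b) hold for $D_\alpha$. Otherwise no retraction of the pdfs onto $\mathscr F$ is a contraction for $D_\alpha$.*

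For power divergences, therefore, the competing method in Theorem 3.1 need only work for pdfs $\varphi$ and $g$.

**THEOREM 3.3.** *If $\mathscr C$ contains $f\vee g$ and $f\wedge g$ whenever it contains $f$ and $g$, then the conclusions of Theorem 3.1(b) hold for every divergence satisfying (3.3) and (3.4). Otherwise no rule is safe for the $L^1$ distance.*

*Shape constraints.* Theorem 3.3 covers monotonicity with respect to any partial order, and the constraint that $\log f$ be Lipschitz with a given constant in any metric.

For the convexity constraints in Table 1, the domain is a bounded open convex set $\Omega\subset\mathbb R^d$ with Lebesgue measure. A density is $s$-concave if $f^s$ is concave on $\Omega$ ($s>0$), $\log f$ is concave ($s=0$), or $f^s$ is convex ($s<0$). For $s\le0$, infinite values of $\log f$ and $f^s$ are allowed, and so is $\Omega=\mathbb R^d$.

**TABLE 1.** *The values of $\alpha$ for which the inequalities hold with $\mathbb J=D_\alpha$*

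| Model | (1.3) | (1.2) |
|---|---|---|
| monotone; log-Lipschitz | all | all |
| concave | $\alpha\ge0$ | $0\le\alpha\le1$ |
| log-convex | $\alpha\le1$ | $0\le\alpha\le1$ |
| $s$-concave | $\alpha\ge1-s$ | $1-s\le\alpha\le s$ |
| log-concave | $\alpha\ge1$ | none |
| convex | $\alpha\le0$ | none |
| unimodal on $\mathbb R$, mode unknown | none | none |

**COROLLARY 3.1.** *Maximum likelihood projections satisfy (1.3) and (1.2) in the ranges of Table 1. Outside these ranges, no rule satisfies (1.3), and no rule fixing $\mathscr C$ satisfies (1.2), respectively. In the $s$-concave models, $\varphi\le g$ with $g\in\mathscr C$ implies $\Pi\varphi\le g$.*

The positive statements for log-convex densities also hold on $\mathbb R^d$ with $\mu$ the standard normal distribution. For $d=1$ this is the shape constraint that Koenker and Mizera (2014) use for empirical Bayes rules.

Contractivity extends to the unsmoothed estimator. Here the members of $\mathscr C$ must be finite functions defined at every point, and $\mathscr C$ must be closed under pointwise limits of sequences bounded by the maximum of two members. The monotone, concave and log-convex classes qualify. For points $X_1,\dots,X_m$ and a probability vector $w$, let $f_w$ maximize $\sum_iw_i\log h(X_i)-\int h$ over $\mathscr C$, with a finite maximum.

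**COROLLARY 3.2.** *If such a cone is, pointwise, both $\alpha$-convex and $(1-\alpha)$-convex, then for $\mathbb J=D_\alpha$,*
$$\mathbb J(f_w,f_{w'})\le\sum_iJ(w_i,w_i')$$
*whenever $f_w$ and $f_{w'}$ exist. If it is closed under maxima and minima, this holds for every $\mathbb J$ satisfying (3.3) and (3.4).*

Thus replacing $k$ out of $n$ observations changes the concave or log-convex maximum likelihood estimator by at most $2k/n$ in $H$, in any dimension.

Other minimum divergence estimators do not share the universality of Theorem 3.1. They already fail in a model covered by Theorem 3.3.

**PROPOSITION 3.1.** *Let $\mathbb J$ be smooth. On three points, let $\mathscr C=\{f\ge0:f(1)=f(2)\}$, and let $T\varphi$ be the minimizer of $\mathbb J(\varphi,\cdot)$ over $\mathscr C$, rescaled to the mass of $\varphi$. If $T$ satisfies (1.3) in $L^1$ for all strictly positive $\mu$ and $\varphi$, then $\mathbb J$ is a multiple of $D$.*

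*The $L^1$ error of pdfs.* Theorem 3.3 compares functions of different masses, as does the theorem of Eggermont and LaRiccia (2000). If only pdfs are compared, then pointwise bounds may be added to the model. For convex models on a finite set, nothing else is possible.

**THEOREM 3.4.** *Let $\mu$ be counting measure on a finite set. Let $\mathscr F$ be closed and convex, and contain a strictly positive pdf. Then*
$$\|\Pi\varphi-g\|_1\le\|\varphi-g\|_1\qquad\text{for all strictly positive pdfs }\varphi\text{ and all }g\in\mathscr F$$
*if and only if $\mathscr F$ is the set of pdfs satisfying a system of inequalities of the forms*
$$f(x)\le c\,f(y),\qquad f(x)\le c,\qquad f(x)\ge c,\tag{3.5}$$
*where each inequality has its own constant $c\ge0$.*

## 4. The contractivity for smooth divergences

In this section $\mathbb J$ is smooth, and condition (3.4) is not used. Multiplying by a constant, we may assume that $\gamma''(1)=1$. The same then holds for the reverse divergence.

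Let $J_1$ and $J_2$ be the partial derivatives of $J$. Since $J$ is convex and homogeneous, for $h,k>0$ and $x,y\ge0$ we have
$$hJ_1(h,k)+kJ_2(h,k)=J(h,k),\qquad xJ_1(h,k)+yJ_2(h,k)\le J(x,y).\tag{4.1}$$
The inequality is strict unless $(x,y)$ is a multiple of $(h,k)$.

For $a,b\ge0$ and $\tau>0$, define the mean
$$M_\tau(a,b)=\inf\{x>0:\gamma'(x/a)+\tau\gamma'(x/b)>0\},$$
where $\gamma'(x/0)=\gamma'(\infty)$. It lies between $a$ and $b$, is homogeneous, and is nondecreasing in each argument. It is also the unique minimizer of $J(x,a)+\tau J(x,b)$ over $x\ge0$. (When $ab=0$ and $\gamma'(\infty)=\infty$, this uses $\gamma(0)<\infty$.) We write $\widetilde M_\tau$ for the mean belonging to the reverse divergence.

**LEMMA 4.1.** *If some rule is safe for $\mathbb J$, then $M_\tau(f,g)\in\mathscr C$ for all $f,g\in\mathscr C$ and $\tau>0$.*

PROOF. By (3.3), the functional $\mathbb J(\cdot,f)+\tau\mathbb J(\cdot,g)$ is finite at $0$ or at $f\vee g$. Hence its pointwise minimizer $m=M_\tau(f,g)$ is its only minimizer in $L^1_+$. A safe rule $T$ does not increase the functional, so $m=Tm\in\mathscr C$. □

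We now iterate these means. The *one-sided step* and the *two-sided step* are
$$S_\tau(a,b)=\big(M_\tau(a,b),\,b\big)\qquad\text{and}\qquad S_\tau(a,b)=\big(M_\tau(a,b),\,\widetilde M_\tau(b,a)\big).$$
Both are homogeneous, preserve the coordinatewise order, and take values in $[a\wedge b,a\vee b]^2$.

**LEMMA 4.2.** *For either kind of step and each $t>0$, there is a mapping $(a,b)\mapsto(h_t,k_t)$ on $[0,\infty)^2$ which is a pointwise limit of iterated steps and has the following properties.*

*Let $x,y\ge0$ satisfy $J(x,y)<\infty$, with $x=0$ if $a=0$, and $y=0$ if $b=0$. In the one-sided case require $y=b$ and set*
$$Q_t=J(x,b)+t^{-1}\{x\log(h_t/a)+a-h_t\}.$$
*In the two-sided case set $Q_t=t^{-1}(a+b-h_t-k_t)$. Then*

(i) *$Q_t\ge0$ and $\liminf_{t\to0}Q_t\ge J(a,b)$.*

*In the two-sided case, moreover,*

(ii) *$x\log(h_t/a)+y\log(k_t/b)\ge-tJ(x,y)$;*

(iii) *for each $\eta\in(0,1)$ there is a $c_\eta>0$ such that $Q_1\ge c_\eta(a+b)$ whenever $a\wedge b\le\eta\,(a\vee b)$.*

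PROOF. *Construction.* For $a,b>0$, the mean $m=M_\tau(a,b)$ solves $\gamma'(m/a)=-\tau\gamma'(m/b)$. Since $\gamma'(1)=0$ and $\gamma''(1)=1$, this and the corresponding equation for $\widetilde M_\tau$ give
$$M_\tau(a,b)=a-\tau aJ_1(a,b)+o(\tau),\qquad\widetilde M_\tau(b,a)=b-\tau bJ_2(a,b)+o(\tau),$$
uniformly on compact subsets of $(0,\infty)^2$. So $S_\tau$ is a consistent one-step scheme for the system
$$\dot h=-hJ_1(h,k),\qquad\dot k=\begin{cases}0&\text{(one-sided)},\\-kJ_2(h,k)&\text{(two-sided)},\end{cases}\qquad(h_0,k_0)=(a,b).\tag{4.2}$$
The vector field is continuously differentiable, and both the iterates and the solution stay in $[a\wedge b,a\vee b]^2$. Hence the $j$th iterate of $S_{t/j}$ converges to $(h_t,k_t)$ as $j\to\infty$.

Pass to a subsequence along which the iterates also converge at $(1,0)$ and $(0,1)$. By homogeneity, this defines $(h_t,k_t)$ on the closed quadrant. The limit preserves the coordinatewise order. All claims are trivial at the origin.

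*The case $a,b>0$.* In the two-sided case, (ii) follows by integrating the inequality in (4.1) along (4.2). The identity in (4.1) gives $\dot h+\dot k=-J(h,k)$. In the one-sided case, convexity gives
$$\frac d{ds}(x\log h_s-h_s)=(h_s-x)J_1(h_s,b)\ge J(h_s,b)-J(x,b).$$
In both cases, therefore,
$$Q_t\ge\frac1t\int_0^tJ(h_s,k_s)\,ds,\tag{4.3}$$
which proves (i).

We also need a uniform version of this bound. By homogeneity, the ratio $h/k$ solves an autonomous scalar equation with a continuously differentiable right-hand side. So for $0<\eta<\eta'<1$ there is a $t_o\in(0,1]$ such that $a/b\le\eta$ implies $h_s/k_s\le\eta'$ for all $s\le t_o$. During this time,
$$J(h,k)\ge c\,(h+k),\qquad c=\gamma(\eta')/(1+\eta').$$
Now use $h+k\ge b$ in the one-sided case, and $\dot h+\dot k=-J(h,k)$ in the two-sided case. Either way,
$$\int_0^tJ(h_s,k_s)\,ds\ge b(1-e^{-ct})\qquad\text{for }0<a\le\eta b,\ t\le t_o.\tag{4.4}$$
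Together with (4.3) and symmetry, this gives (iii) for $a,b>0$.

*The logarithmic terms on the boundary.* If $\gamma'(\infty)<\infty$, then $M_\tau(1,0)=1-\tau\gamma'(\infty)+o(\tau)$. Otherwise $M_\tau(1,0)=0$. Since $M_\tau(h,k)\ge hM_\tau(1,0)$, it follows that
$$h_t\ge a\,e^{-t\gamma'(\infty)}.$$
This is (ii) for $b=0$, and the case $a=0$ is symmetric. In the one-sided case with $b=0<a$, equality holds. Then $Q_t=a(1-e^{-t\gamma'(\infty)})/t$, which satisfies (i).

*The case $a=0<b$.* Let $(h^\varepsilon,k^\varepsilon)$ solve (4.2) starting from $(\varepsilon,b)$. Order preservation, and (4.3) with $x=0$, give
$$Q_t\ge-\frac\varepsilon t+\frac1t\int_0^tJ(h^\varepsilon_s,k^\varepsilon_s)\,ds.$$
Let $\varepsilon\to0$ and use (4.4). This yields $Q_t\ge0$, property (iii), and
$$\liminf_{t\to0}Q_t\ge b\,\gamma(\eta')/(1+\eta').$$
As $\eta'\to0$, the right-hand side tends to $J(0,b)$. The two-sided case with $b=0<a$ is symmetric. □

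**LEMMA 4.3.** (a) *If $\mathscr C$ is closed under all the means $M_\tau$, then maximum likelihood projections satisfy (1.3).*

(b) *If $\mathscr C$ is closed under all the means $M_\tau$ and $\widetilde M_\tau$, then the conclusions of Theorem 3.1(b) hold.*

PROOF. For $f,g\in\mathscr C$, apply the mapping of Lemma 4.2 pointwise to $(a,b)=(f,g)$. The iterates belong to $\mathscr C$ and are bounded by $f\vee g$. Since $\mathscr C$ is closed, dominated convergence gives $h_t,k_t\in\mathscr C$.

For (a), let $f=\Pi\varphi$. We may assume that $\mathbb J(\varphi,g)<\infty$. Then $(x,y)=(\varphi,g)$ meets the requirements of Lemma 4.2 almost everywhere. Taking $h=h_t$ in (3.1) gives
$$\int Q_t\le\mathbb J(\varphi,g).$$
By (i) and Fatou's lemma, $\mathbb J(f,g)\le\mathbb J(\varphi,g)$.

For (b), let $f=\Pi\varphi$ and $g=\Pi\psi$, with $\mathbb J(\varphi,\psi)<\infty$. Add (3.1) for $\varphi$, with competitor $h_t$, to (3.1) for $\psi$, with competitor $k_t$. By (ii),
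$$t\int Q_t\le-\int\{\varphi\log(h_t/f)+\psi\log(k_t/g)\}\le t\,\mathbb J(\varphi,\psi).$$
Fatou's lemma gives (1.2). Taking $\psi=\varphi$ gives uniqueness.

For existence, let $f_i\in\mathscr C$ be a minimizing sequence for $D(\varphi,\cdot)$, with finite values. The masses $\int f_i$ are bounded, by Jensen's inequality. Apply Lemma 4.2 with $(a,b)=(f_i,f_j)$, $x=y=\varphi$ and $t=1$. By (ii),
$$D(\varphi,h_1)+D(\varphi,k_1)\le D(\varphi,f_i)+D(\varphi,f_j)-\int Q_1.$$
Hence $\int Q_1\to0$ as $i,j\to\infty$. By (iii),
$$|f_i-f_j|\le(1-\eta)(f_i+f_j)+Q_1/c_\eta$$
for every $\eta\in(0,1)$, so the sequence is Cauchy in $L^1$. Its limit lies in $\mathscr C$, and minimizes $D(\varphi,\cdot)$ by Fatou's lemma. □

## 5. General divergences and the examples

A safe rule competes against all multiples of $g$ at once. This allows us to smooth the divergence.

**LEMMA 5.1.** *Let $\mathbb J$ satisfy (3.3) and (3.4). There are smooth divergences $\mathbb J_\delta$, $0<\delta\le1$, satisfying (3.3), with the following properties.*

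(a) *A rule that is safe for $\mathbb J$ is safe for each $\mathbb J_\delta$. The same holds for the reverse divergences.*

(b) *Suppose that $\int f=\int\varphi$, $\int g=\int\psi$, and $\mathbb J_\delta(f,g)\le\mathbb J_\delta(\varphi,\psi)$ for all $\delta$. Then $\mathbb J(f,g)\le\mathbb J(\varphi,\psi)$. The two pairs may be defined on different measure spaces.*

PROOF. By convexity and repeated use of (3.4), there are constants $C'$ and $q$ such that
$$J(x,cy)\le C'(c+c^{-1})^q\{x+y+J(x,y)\},\qquad c>0.\tag{5.1}$$
Let $W=e^{\delta Z}$ with $Z$ standard normal, and put
$$K_\delta(x,y)=\mathbb E\,J(x,Wy),\qquad\kappa(z)=K_\delta(z,1).$$
By (5.1), $\kappa$ is finite and infinitely differentiable. If $p$ is the density of $W$ and $\nu$ is the nonzero measure $\gamma''$, then
$$\kappa''(z)=\int w^{-1}p(z/w)\,\nu(dw)>0.$$
Also $\kappa(0)=\gamma(0)\,\mathbb EW$ and $\kappa'(\infty)=\gamma'(\infty)$.

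Let $\mathbb J_\delta$ be generated by $\kappa(z)-\kappa(1)-\kappa'(1)(z-1)$. It differs from $\int K_\delta$ by a linear function of the masses of its two arguments. This difference cancels in all the inequalities concerned.

For (a), average the inequality $\mathbb J(T\varphi,Wg)\le\mathbb J(\varphi,Wg)$ over $W$. For the reverse divergence, use in addition $\mathbb J(g,Wh)=W\,\mathbb J(g/W,h)$.

For (b), note that $K_\delta\to J$ pointwise as $\delta\to0$. We may assume that $\mathbb J(\varphi,\psi)<\infty$. In the inequality $\int K_\delta(f,g)\le\int K_\delta(\varphi,\psi)$, apply Fatou's lemma on the left, and dominated convergence with (5.1) on the right. □

PROOF OF THEOREM 3.1. By Lemmas 5.1(a) and 4.1, $\mathscr C$ is closed under the means of every $\mathbb J_\delta$. In part (b) it is also closed under those of the reverse divergences. Lemma 4.3 gives the conclusions for $\mathbb J_\delta$. Since maximum likelihood projections preserve mass, Lemma 5.1(b) gives the inequalities for $\mathbb J$. □

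PROOF OF THEOREM 3.2. Put $r=1-\alpha$. Then $\gamma'(z)=(1-z^{-r})/r$, so
$$M_\tau(a,b)=\Big(\frac{a^r+\tau b^r}{1+\tau}\Big)^{1/r},$$
with the usual limits at $r=0$. The positive statements follow from Lemma 4.3.

Suppose that $\mathscr C$ is not $r$-convex. Up to an overall constant, positive factors in the arguments can be absorbed into $\tau$. So there are $f,g\in\mathscr F$ and $\tau>0$ with $m=M_\tau(f,g)\notin\mathscr C$. In particular $m\ne0$. Put $\varphi=m/\int m$. Comparing derivatives of the integrands in the first argument, and their values at $m$, gives
$$D_\alpha(h,f)+\tau D_\alpha(h,g)=(1+\tau)D_\alpha(h,m)+D_\alpha(m,f)+\tau D_\alpha(m,g).$$
The last two terms are finite, as in Lemma 4.1. By the strict inequality in (4.1), $\varphi$ is the only minimizer of $D_\alpha(\cdot,m)$ among pdfs. Since $\varphi\notin\mathscr F$, each $h\in\mathscr F$ is strictly farther than $\varphi$ from $f$ or from $g$. This proves (a).

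A retraction that contracts $D_\alpha$ satisfies (1.3) on pdfs for both $D_\alpha$ and $D_{1-\alpha}$. So the negative half of (b) follows from (a). □

PROOF OF THEOREM 3.3. Every homogeneous function $M\ge0$ that is nondecreasing in each argument satisfies
$$M(a,b)=aM(1,0)\ \vee\ bM(0,1)\ \vee\sup_{s\in\mathbb Q,\ s>0}M(s,1)\min(a/s,\,b).\tag{5.2}$$
Indeed, each term on the right is at most $M(a,b)$. Equality is clear if $ab=0$, and otherwise follows by letting $s\downarrow a/b$. Hence a closed cone that is closed under maxima and minima is closed under the means of every smooth divergence. Now apply Lemmas 4.3(b) and 5.1(b).

Conversely, let $T$ be safe for $L^1$. If $g\in\mathscr C$ and $g\le\varphi$, then
$$\|T\varphi-g\|_1\le\int(\varphi-g)=\int(T\varphi-g).$$
This, and the same argument for $g\ge\varphi$, show that
$$g\le\varphi\ \Longrightarrow\ g\le T\varphi,\qquad g\ge\varphi\ \Longrightarrow\ g\ge T\varphi.\tag{5.3}$$
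For $\varphi=f\vee g$ with $f,g\in\mathscr C$, we get $T\varphi\ge\varphi$. The masses are equal, so $\varphi=T\varphi\in\mathscr C$. Minima are treated in the same way. □

PROOF OF COROLLARY 3.1. The models are closed in $L^1$, as is seen by passing to a.e. convergent subsequences. The first row follows from Theorem 3.3. For the other rows, by Theorem 3.2, it suffices to find the values of $r$ for which the cone is $r$-convex.

Let $m$ be an $r$-mean of $f$ and $g$. For $s\ne0$, $m^s$ is a power mean of order $r/s$ of $f^s$ and $g^s$. Power means are increasing in their arguments. They are concave for orders at most one, and convex for orders at least one. Likewise $\log m$ is an increasing function of $(\log f,\log g)$, which is concave for $r\le0$ and convex for $r\ge0$. So the $s$-concave cone is $r$-convex for $r\le s$, the log-convex cone for $r\ge0$, and the cone of convex functions for $r\ge1$.

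To see that these ranges are exact, take $f$ constant, and take $g^s$ or $\log g$ affine and nonconstant. If $\Omega=\mathbb R^d$, restrict both functions to a ball. Outside the stated ranges, $m^s$ or $\log m$ is strictly curved in the wrong direction.

For unimodal densities, take step functions with values $(4,1,1)$ and $(1,1,4)$ on three adjacent intervals. Every mean of these is bimodal.

Finally, let $\varphi\le g$ in an $s$-concave model, and put $f=\Pi\varphi$. For large $\alpha$, (1.3) and $\int f=\int\varphi$ show that $f=0$ where $g=0$, and that $\int_{g>0}g\,(f/g)^\alpha\le\int g$. Letting $\alpha\to\infty$ gives $f\le g$. □

PROOF OF COROLLARY 3.2. Apply the two-sided mapping of Lemma 4.2 to $(f_w,f_{w'})$ at every point. Then $h_t,k_t\in\mathscr C$. We may assume that $\sum_iJ(w_i,w_i')<\infty$. Use $h_t$ and $k_t$ as competitors in the two likelihoods, and apply (ii) at $X_i$ with $(x,y)=(w_i,w'_i)$. This gives
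$$\int Q_t\,d\mu\le\sum_iJ(w_i,w_i'),$$
and Fatou's lemma proves the first statement. For the second, use (5.2), apply the same argument to each $\mathbb J_\delta$, and conclude with Lemma 5.1(b). □

PROOF OF PROPOSITION 3.1. Let $0<a<1<b$ and $\varphi=(a,b,1)$. Choose $\mu\{2\}/\mu\{1\}=(1-a)/(b-1)$. The minimizer of $\mathbb J(\varphi,\cdot)$ has the form $(m,m,1)$. By the argument for (5.3), $T\varphi$ lies between $(a,a,1)$ and $(b,b,1)$. So the rescaling factor is one, and equality of masses forces $m=1$.

Put $w(z)=J_2(z,1)=\gamma(z)-z\gamma'(z)$. The first-order condition for $m$ reads
$$w(a)/(a-1)=w(b)/(b-1).$$
Since $a$ and $b$ are arbitrary, $w$ is affine. Hence $z\gamma''(z)=-w'(z)$ is constant, and $\gamma$ is a multiple of $z\log z-z+1$. □

## 6. The $L^1$ error of probability densities

It remains to prove Theorem 3.4. For a vector $v$ and a set $B$, we write $v(B)=\sum_{x\in B}v(x)$. A strictly positive $\varphi$ has a unique projection, which is strictly positive.

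PROOF OF SUFFICIENCY. Keeping the tightest inequality of each kind, we may assume that the system (3.5) is finite. Let $f=\Pi\varphi$. After multiplication by $f$, the Kuhn–Tucker conditions say that for some $\lambda\in\mathbb R$ the vector $\varphi-\lambda f$ is a nonnegative combination of the following vectors, where $e_x$ is the unit vector at $x$:

- $e_x-e_y$, for an active constraint $f(x)\le cf(y)$;
- $e_x$, for an active upper bound at $x$;
- $-e_x$, for an active lower bound at $x$.

Let $g\in\mathscr F$, and put $B=\{f>g\}$ and $B'=\{f<g\}$. An active ratio constraint gives $g(x)/f(x)\le g(y)/f(y)$. So $y\in B$ implies $x\in B$, and $x\in B'$ implies $y\in B'$. No lower bound is active on $B$, and no upper bound is active on $B'$. Consequently
$$\varphi(B)\ge\lambda f(B),\qquad\varphi(B')\le\lambda f(B').$$
If $\lambda\ge1$, then
$$\tfrac12\|f-g\|_1=(f-g)(B)\le(\varphi-g)(B)\le\tfrac12\|\varphi-g\|_1.$$
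If $\lambda<1$, then $(g-f)(B')\le(g-\varphi)(B')$ gives the same conclusion. □

For the converse we need the following description of certain subspaces.

**LEMMA 6.1.** *Let $f$ be strictly positive, and let $E$ be a linear space of vectors with sum zero. Let $A$ be the union of their supports, and let $\mathscr B$ be the family of sets $\{v>0\}$, where $v\in E$ is nonzero and has support $A$. Put*
$$U=\Big\{u:\ \sum u=0,\ \ \sum uv/f=0\text{ for all }v\in E\Big\}.$$
*Suppose that $\|v\|_1\le\|v+u\|_1$ for all $v\in E$ and $u\in U$, and that $2f(B)\ne f(A)$ for all $B\in\mathscr B$. Then there is a partition of $A$ such that $E$ consists of all vectors $v$ that have sum zero, vanish off $A$, and have $v/f$ constant on each block.*

PROOF. We may assume that $E\ne\{0\}$. Let $v\in E$ have support $A$, and let $B=\{v>0\}$. Since $u=0$ minimizes $\|v+u\|_1$ over $U$, some subgradient of the norm at $v$ annihilates $U$. This subgradient equals $\operatorname{sign}v$ on $A$, and it has the form $\lambda+v'/f$ with $\lambda\in\mathbb R$ and $v'\in E$. Since $v'$ has sum zero, it follows that
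$$w_B=f\,(1_B-\beta_B1_A)\in E,\qquad\beta_B=f(B)/f(A)\in(0,1).$$

These vectors span $E$. Indeed, suppose that $v\in E$ satisfies $\sum vw_B/f=0$, that is, $v(B)=0$, for all $B\in\mathscr B$. A small perturbation of $v$ gives a set $B\in\mathscr B$ that contains $\{v>0\}$ and misses $\{v<0\}$. Hence $v=0$.

Let $S$ be the span of the indicators $1_B$, $B\in\mathscr B$. The family $\mathscr B$ is closed under complements in $A$, so $1_A\in S$. Therefore
$$E=\Big\{fs:\ s\in S,\ \sum fs=0\Big\}.$$

Now let $B,B'\in\mathscr B$. If $\beta_B+\beta_{B'}\ne1$, then $w_B+w_{B'}$ has support $A$, and its positive set is $B\cap B'$ or $B\cup B'$. In either case $1_B1_{B'}\in S$. If $\beta_B+\beta_{B'}=1$, apply this argument to $B$ and $A\setminus B'$, which is possible because $\beta_B\ne\frac12$. Again $1_B1_{B'}\in S$.

Thus $S$ is an algebra of functions on $A$ containing the constants. It therefore consists of the functions that are constant on the blocks of a partition. □

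PROOF OF NECESSITY. Consider the finitely many functions $g\mapsto2g(B)-g(A)$, with $B\subset A$, that take both signs on $\mathscr F$. Call $f\in\mathscr F$ *generic* if none of them vanishes at $f$. Call a point of the relative boundary of $\mathscr F$ *regular* if it has a unique supporting hyperplane in the affine hull of $\mathscr F$.

Generic points are dense in the relative interior. Generic regular points are dense in the relative boundary. This is because almost every boundary point is regular [Schneider (2014), Section 2.2], while a hyperplane through the relative interior meets the boundary in a null set.

Let $f$ be strictly positive and generic, and either a relative interior point or a regular boundary point. Let $E$ be the direction space of the affine hull in the first case, and of the supporting hyperplane in the second. Every vector in $E$ is a limit of feasible directions at $f$. We verify the assumptions of Lemma 6.1.

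Let $u\in U$. After a change of sign if necessary, $\sum u(g-f)/f\le0$ for all $g\in\mathscr F$. For small $t>0$, the pdf $\varphi=f+tu$ is strictly positive, and
$$\sum\varphi\log(g/f)\le\sum\varphi(g-f)/f\le0.$$
So $\Pi\varphi=f$. Taking $g=f+tv$, with $v$ a feasible direction and $t$ small, gives $\|v\|_1\le\|v-u\|_1$. By continuity this holds for all $v\in E$. Since $E=-E$, it holds for both signs of $u$.

Next, let $B=\{v>0\}\in\mathscr B$. Then $2v(B)-v(A)>0$. If $2f(B)=f(A)$, moving from $f$ in feasible directions close to $\pm v$ shows that $2g(B)-g(A)$ takes both signs on $\mathscr F$. This contradicts the genericity of $f$.

By Lemma 6.1, among vectors with sum one the space $f+E$ is cut out by equations of the forms
$$g(x)=f(x),\qquad g(x)/f(x)=g(y)/f(y).\tag{6.1}$$
For an interior point $f$, this describes the affine hull of $\mathscr F$ by constraints (3.5). For a boundary point, one of the equations (6.1) is not an identity on the affine hull, and so it defines the supporting hyperplane. The supporting half-space then has the form (3.5). At a regular boundary point with a zero coordinate $x$, the supporting half-space is $g(x)\ge0$, which also has this form.

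Within its affine hull, a compact convex set is the intersection of its supporting half-spaces at any dense set of boundary points. The theorem follows. □

## References

AMARI, S. (1985). *Differential-Geometrical Methods in Statistics.* Springer, New York.

BARBER, R. F. and SAMWORTH, R. J. (2021). Local continuity of log-concave projection, with applications to estimation under model misspecification. *Bernoulli* **27** 2437–2472.

BEAUZAMY, B. and MAUREY, B. (1977). Points minimaux et ensembles optimaux dans les espaces de Banach. *J. Funct. Anal.* **24** 107–139.

BREZIS, H. (1973). *Opérateurs Maximaux Monotones et Semi-Groupes de Contractions dans les Espaces de Hilbert.* North-Holland, Amsterdam.

BRUNK, H. D. (1965). Conditional expectation given a σ-lattice and applications. *Ann. Math. Statist.* **36** 1339–1350.

CHEN, X., CHERNOZHUKOV, V., FERNÁNDEZ-VAL, I., KOSTYSHAK, S. and LUO, Y. (2021). Shape-enforcing operators for generic point and interval estimators of functions. *J. Mach. Learn. Res.* **22**.

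CRANDALL, M. G. and TARTAR, L. (1980). Some relations between nonexpansive and order preserving mappings. *Proc. Amer. Math. Soc.* **78** 385–390.

CSISZÁR, I. and MATÚŠ, F. (2003). Information projections revisited. *IEEE Trans. Inform. Theory* **49** 1474–1490.

CSISZÁR, I. and TUSNÁDY, G. (1984). Information geometry and alternating minimization procedures. *Statist. Decisions* Suppl. **1** 205–237.

DOUGLAS, R. G. (1965). Contractive projections on an $L_1$ space. *Pacific J. Math.* **15** 443–462.

DÜMBGEN, L., SAMWORTH, R. and SCHUHMACHER, D. (2011). Approximation by log-concave distributions, with applications to regression. *Ann. Statist.* **39** 702–730.

EGGERMONT, P. P. B. and LARICCIA, V. N. (1999). Optimal convergence rates for Good's nonparametric maximum likelihood density estimator. *Ann. Statist.* **27** 1600–1615.

EGGERMONT, P. P. B. and LARICCIA, V. N. (2000). Maximum likelihood estimation of smooth monotone and unimodal densities. *Ann. Statist.* **28** 922–947.

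JANKOWSKI, H. K. and WELLNER, J. A. (2009). Estimation of a discrete monotone distribution. *Electron. J. Stat.* **3** 1567–1605.

KOENKER, R. and MIZERA, I. (2010). Quasi-concave density estimation. *Ann. Statist.* **38** 2998–3027.

KOENKER, R. and MIZERA, I. (2014). Convex optimization, shape constraints, compound decisions, and empirical Bayes rules. *J. Amer. Statist. Assoc.* **109** 674–685.

LARSSON, M., RAMDAS, A. and RUF, J. (2025). The numeraire e-variable and reverse information projection. *Ann. Statist.* **53** 1015–1043.

NEMIROVSKY, A. S. and YUDIN, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley, New York.

ROBERTSON, T., WRIGHT, F. T. and DYKSTRA, R. L. (1988). *Order Restricted Statistical Inference.* Wiley, Chichester.

SCHNEIDER, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge Univ. Press.

VAN ERVEN, T. and HARREMOËS, P. (2014). Rényi divergence and Kullback–Leibler divergence. *IEEE Trans. Inform. Theory* **60** 3797–3820.

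YANG, F. and BARBER, R. F. (2019). Contraction and uniform convergence of isotonic regression. *Electron. J. Stat.* **13** 646–677.
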